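\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\MS{\mathcal{MS}}
\def\GL{\mathcal{GL}}
\def\e{\mathrm{e}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Approximate diagonalization via congruence]{Lower bounds for approximate simultaneous diagonalization via volume-preserving congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the infimum of the off-diagonal norm of $m$ complex symmetric $n\times n$ matrices under congruences of determinant one. For generic matrices with $n\geq3$, we show that it is zero precisely when $m\leq3$, or $m=4$ and $n$ is odd. For $m\geq5$ and $n\geq4$, adding isotropic complex noise to any family makes the infimum, with high probability, at least an absolute constant times the norm of the noise. We also show that, when $m$ is part of the input, it is NP-hard to decide whether the infimum is zero, even for real positive definite matrices. Thus the reduction of congruence to similarity, which solves the exact problem, does not extend to this approximate problem.
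\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of the theory of simultaneous diagonalization via congruence (SDC) survives when the off-diagonal entries are only required to be small. Given complex symmetric $n\times n$ matrices $A=(A_1,\ldots,A_m)$, we consider
$$\omega(A)=\inf_{|\det P|=1}\Big(\sum_{j=1}^m\sum_{i\neq k}\big|(P^TA_jP)_{ik}\big|^2\Big)^{1/2}.$$

The exact problem was solved by Bustamante, Mellon and Velasco \cite{BMV}. After a test on the common kernel, they reduce it to simultaneous diagonalization via similarity. Wang and Jiang \cite{WJ} then studied limits of SDC families in the real and Hermitian cases. The work closest to ours is that of Ding, Li and Zhang \cite{DLZ}, who call a real family \emph{transformation based weakly simultaneously diagonalizable} (TWSD) if the infimum above, taken over real $P$, is zero. For the variant in which the diagonal entries must stay bounded, they characterize the pairs. They also show that, in the presence of a positive definite pencil, this variant is equivalent to SDC while TWSD itself is not. For similarity, Troedsson et al.\ \cite{TFLWC} proved that the off-diagonal cost almost surely tends to infinity at every non-zero singular matrix, as soon as there are two matrices. To our knowledge, neither the generic behaviour of $\omega$ for $m\geq3$ nor the complexity of deciding whether it vanishes has been determined.

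Our motivation is the suggestion in \cite[Section 4]{BMV} that the exact criterion might help to explain the cost functions used in blind source separation. There one observes an SDC family with noise and minimizes an off-diagonal norm. To exclude $P\to0$, one can fix the determinant, as in \cite{Afsari}, or subtract a positive multiple of $\log|\det P|$ from the squared norm, as in \cite{LZ}. Minimizing over scalar multiples of $P$ shows that the second cost is bounded below exactly when $\omega(A)>0$. For $n\geq2$, three generic matrices already fail the exact criterion and are not even a limit of SDC triples. One would therefore expect $\omega$ to be generically positive from $m=3$ onwards.

We show that five matrices are needed for this to hold in every dimension $n\geq2$. The infimum is zero for generic complex triples with $n\geq3$ and for generic complex quadruples of odd order. In all other cases with $m\geq3$ it is generically positive (Theorem \ref{generic}). Our main result, Theorem \ref{main}, is quantitative. If $m\geq5$, $n\geq4$, $B$ is any tuple and $E$ is isotropic complex noise, then
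$$\omega(B+E)\geq\gamma\|E\|$$
with probability at least $1-2^{-mn}$, where $\gamma>0$ is an absolute constant. No bound is placed on the condition number of $P$. Finally, with $m$ part of the input, deciding whether $\omega(A)=0$ is NP-hard, and so is deciding TWSD (Theorem \ref{hard}). All the lower bounds come from one inequality, Theorem \ref{corner}. It shows that a small cost forces $A$ to be close to a tuple having, in some basis, a diagonal corner of size $s\times(n+1-s)$.

Section \ref{sec:2} fixes notation and states the results that we quote. Section \ref{sec:3} contains the proofs and two examples, and Section \ref{sec:4} lists some questions that remain.

\section{Notation}\label{sec:2}

We write $\M_{n,t}$ for the complex $n\times t$ matrices, and $\MS_n$ and $\GL_n$ for the symmetric and the invertible $n\times n$ matrices. Throughout, $n\geq2$. Matrices carry the Frobenius norm $\|\cdot\|$ and vectors the Euclidean norm $|\cdot|$. For a tuple $A\in\MS_n^m$ we put $\|A\|^2=\sum_j\|A_j\|^2$ and $A(\lambda)=\sum_j\lambda_jA_j$. The map $\off$ replaces the diagonal of a matrix by zeros. Congruences and $\off$ act on tuples term by term. For $I\subseteq\{1,\ldots,n\}$, $\C^I$ denotes the corresponding coordinate subspace of $\C^n$. A property holds for \emph{generic} $A$ if it holds outside a proper algebraic subset of $\MS_n^m$. It then holds almost everywhere.

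\begin{definition}
A tuple $A\in\MS_n^m$ is SDC if $\off(P^TAP)=0$ for some $P\in\GL_n$. We put
$$\omega(A)=\inf_{P\in\GL_n}|\det P|^{-2/n}\,\|\off(P^TAP)\|.$$
If $A$ is real, $\omega_\R(A)$ denotes the infimum over real $P$.
\end{definition}

By homogeneity this agrees with the formula in the introduction. Whether $\omega(A)$ vanishes depends only on the span of $A_1,\ldots,A_m$. Likewise, whether $\omega_\R(A)$ vanishes depends only on their real span. The exact criterion is as follows.

\begin{theorem}[\cite{BMV}]\label{exact}
Let $r=\rank A(\lambda_0)$ be the maximum rank in the pencil of $A\in\MS_n^m$. Then $A$ is SDC if and only if $\bigcap_j\ker A_j$ has dimension $n-r$ and, once this kernel is split off, the matrices $L_j=A(\lambda_0)^{-1}A_j$ commute and are diagonalizable.
\end{theorem}

By the \emph{degree} of an algebraic set we mean the sum of the degrees of all its irreducible components. We use two facts from \cite{Heintz}. The zero set of $k$ polynomials of degree at most $3$ has degree at most $3^k$. The closure of a linear image of an irreducible variety has degree at most that of the variety. We also need the following estimate of Beltr\'an and Pardo, which we state for cones instead of projective varieties.

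\begin{theorem}[{\cite[Theorem 1]{BP}}]\label{tube}
Let $V\subset\C^N$ be a non-zero irreducible algebraic cone of codimension $c\geq1$, and let $E$ be uniformly distributed on a sphere centred at $0$. For $0<\varepsilon\leq1$,
$$\Pr\big(\dist(E,V)<\varepsilon|E|\big)\leq2\deg V\,(\e N\varepsilon/c)^{2c}.$$
\end{theorem}

Summing over components, we see that any non-zero algebraic cone $V$ of codimension at least $\kappa>0$ satisfies
\begin{equation}\label{eq:tube}
\Pr\big(\dist(E,V)<\varepsilon|E|\big)\leq2\deg V\,(\e N\varepsilon/\kappa)^{2\kappa}\quad\text{whenever }\e N\varepsilon\leq\kappa.
\end{equation}

\section{The approximate SDC problem}\label{sec:3}

Diagonalizing just over half of the variables is enough to drive the cost to zero. The proof is a diagonal scaling, a device also used in \cite{DLZ}.

\begin{lemma}\label{half}
Suppose that $X\in\M_{n,s}$ has rank $s>n/2$ and that every $X^TA_jX$ is diagonal. Then $\omega(A)=0$. If $A$ and $X$ are real, then $\omega_\R(A)=0$.
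\end{lemma}

\begin{proof}
Complete $X$ to an invertible matrix $(X\ \,Y)$, real if $X$ is real, and let $P_\tau=(\tau^{n-s}X\ \ \tau^{-s}Y)$. The determinant of $P_\tau$ is constant, and the off-diagonal entries of $P_\tau^TA_jP_\tau$ are $O(\tau^{n-2s})$ as $\tau\to\infty$.
\end{proof}

\subsection{The problem for three or four matrices}

We show that the hypothesis of Lemma \ref{half} can hold generically. The method, which is to exhibit one point where a differential is onto, is the one used for the generic subrank of tensors in \cite{DMZ}.

\begin{theorem}\label{few}
Suppose that $m=4$ and $n$ is odd, or that $m=3$ and $n\geq3$. Then $\omega(A)=0$ for generic $A\in\MS_n^m$.
\end{theorem}

\begin{proof}
Put $s=\lfloor n/2\rfloor+1$, and let $\mathcal L$ be the linear space of tuples whose leading $s\times s$ blocks are diagonal. By Lemma \ref{half}, $\omega$ vanishes on the image of
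$$\GL_n\times\mathcal L\longrightarrow\MS_n^m,\qquad(P,A)\longmapsto P^TAP.$$
This image is constructible, so it contains the generic tuple provided that the differential is onto at some point $(I_n,A)$. The differential is onto if the off-diagonal entries of the leading blocks of the matrices $X^TA_j+A_jX$ can be prescribed arbitrarily by a choice of $X\in\M_{n,n}$. Take
$$A_j=\begin{pmatrix}D_j&C_j\\C_j^T&0\end{pmatrix},\qquad X=\begin{pmatrix}K&0\\Y^T&0\end{pmatrix},\qquad C_j,Y\in\M_{s,n-s},$$
with $D_1=I_s$, $D_2=\diag(1,\ldots,s)$, $C_1=C_2=0$, and $D_j=0$ for $j\geq3$. For $j=1,2$ the $(i,k)$ entries of the leading blocks are $K_{ik}+K_{ki}$ and $iK_{ik}+kK_{ki}$, and these can be prescribed for all $i<k$. It remains to choose the other $C_j$ so that
\begin{equation}\label{eq:Y}
Y\longmapsto\big(\off(C_jY^T+YC_j^T)\big)_{3\leq j\leq m}
\end{equation}
maps onto the tuples of symmetric matrices with zero diagonal.

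Suppose first that $n=2s-1$ and $m=4$. Define $C(z)=C_3+zC_4$ to have columns
$$(z-i)e_i-(z-i-1)e_{i+1},\qquad1\leq i\leq s-1.$$
For $z\notin\{1,\ldots,s\}$ these columns are independent, and the vector $v(z)$ with entries $1/(z-i)$ satisfies $C(z)^Tv(z)=0$. Let $Y$ be in the kernel of \eqref{eq:Y}, so that
$$C(z)Y^T+YC(z)^T=\diag(a_1+zb_1,\ldots,a_s+zb_s)$$
for some constants $a_i,b_i$. Multiplying by $v(z)^T$ and $v(z)$ gives
$$\sum_{i=1}^s\Big(\frac{a_i+ib_i}{(z-i)^2}+\frac{b_i}{z-i}\Big)=0.$$
By uniqueness of partial fractions, all $a_i$ and $b_i$ vanish. Hence $C(z)Y^Tv(z)=0$, and so $Y^Tv(z)=0$. The vectors $v(z)$ span $\C^s$, so $Y=0$. Both the domain and the target of \eqref{eq:Y} have dimension $s(s-1)$, and the map is therefore onto. Omitting $C_4$ settles the case of $m=3$ with $n$ odd.

Now let $n=2s-2$ and $m=3$, so that $s\geq3$. Let $H\subset\C^s$ be the plane spanned by $(1,\ldots,1)^T$ and $(1,2,\ldots,s)^T$, and choose $C_3\in\M_{s,s-2}$ with $\ker C_3^T=H$. The matrices $C_3Y^T+YC_3^T$ are exactly the symmetric forms that vanish on $H\times H$. The restriction of $\diag(a_1,\ldots,a_s)$ to $H\times H$ is given by $\sum a_i$, $\sum ia_i$ and $\sum i^2a_i$, which are arbitrary because $s\geq3$. Thus every symmetric matrix is a diagonal matrix plus some $C_3Y^T+YC_3^T$, as required.
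\end{proof}

\begin{remark}\label{similarity}
\normalfont
Theorem \ref{few} has no counterpart for the matrices $L_j$ of Theorem \ref{exact}. Let $A(\lambda_0)$ be invertible and suppose that $\off(P_k^{-1}L_jP_k)\to0$ for every $j$. The diagonals stay bounded by Gershgorin's theorem (see \cite[Lemma 2.2]{TFLWC}), so a subsequence converges to a diagonal tuple. Hence $\det A(\lambda)$ is a product of linear forms. This is a Zariski closed condition, and it also holds for every limit of SDC tuples. It fails generically when $m\geq3$, since $(\lambda_1\lambda_2-\lambda_3^2)\lambda_1^{n-2}$ is the determinant of a symmetric pencil. So the generic tuples of Theorem \ref{few} are not limits of SDC tuples, and their similarity cost has a positive infimum for every admissible $\lambda_0$.
\end{remark}

\subsection{The problem for an arbitrary number of matrices}

\subsubsection{Preliminaries: diagonal corners}

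We now look for a converse to Lemma \ref{half}. The square block has to be replaced by a rectangular one. To obtain bounds independent of $n$, we also allow an error of low rank.

\begin{definition}
Let $1\leq s\leq t\leq n$ and $\rho\geq0$ be integers. We denote by $Z(s,t,\rho)$ the set of $A\in\MS_n^m$ for which there are $X\in\M_{n,t}$ of rank $t$ and diagonal $s\times s$ matrices $D_j$ with
$$\rank\big(X_s^TA_jX-(D_j\ \ 0)\big)\leq\rho,\qquad1\leq j\leq m.$$
Here $X_s$ consists of the first $s$ columns of $X$.
\end{definition}

These sets are constructible cones, so their Euclidean and Zariski closures agree.

\begin{lemma}\label{count}
Put $d=t-s$. The closure of $Z(s,t,\rho)$ has codimension at least
\begin{equation}\label{eq:codim}
m\Big(\frac{s(s-1)}2+sd\Big)-s(n-1)-d(n-d)-m\rho(s+t).
\end{equation}
For any $B\in\MS_n^m$, the closure of $Z(s,t,\rho)+\C B$ is a cone of degree at most $3^{mst}$, whose codimension is at least \eqref{eq:codim} minus one.
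\end{lemma}

\begin{proof}
The condition on $X$ depends only on the $s$ lines spanned by its first columns and on the span of its last $d$ columns. These data range over a variety of dimension $s(n-1)+d(n-d)$. Fix $X$. The entries $(X_s^TA_jX)_{ik}$ with $i<k$ are $m(s(s-1)/2+sd)$ independent linear functions of $A$. They must equal the corresponding entries of $m$ matrices of rank at most $\rho$, so they lie in a set of dimension at most $m\rho(s+t)$. This gives \eqref{eq:codim}. Adding $\C B$ raises the dimension by at most one.

For the degree, consider the $mst$ equations
$$X_s^T(A_j-\mu B_j)X=(D_j\ \ 0)+F_jG_j,\qquad1\leq j\leq m,$$
in the unknowns $A$, $\mu$, $X$, $D_j$, $F_j\in\M_{s,\rho}$ and $G_j\in\M_{\rho,t}$. They have degree at most $3$. Our cone is the closure of the projection to $A$ of those components of the solution set on which $X$ has rank $t$ somewhere. The two facts from \cite{Heintz} now give the bound.
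\end{proof}

The next lemma is a form of the volume sampling bound for column selection \cite{AB}. We include the short proof.

\begin{lemma}\label{select}
Let $F$ be a linear map from $\C^n$ to a Hilbert space of dimension $p$, with $FF^*$ equal to the identity, and let $0\leq q<p$ be an integer. There is a set $I$ of $p-q$ indices such that $F$ is injective on $\C^I$ and
$$|a|\leq\frac n{q+1}\,|Fa|$$
for all $a$ in a subspace of $\C^I$ of codimension at most $q$.
\end{lemma}

\begin{proof}
Put $k=p-q$. The matrix $H=F^*F$ is an orthogonal projection of rank $p$. Its principal submatrices $H_I$ are positive semidefinite and satisfy
$$\sum_{|I|=k}\det H_I=\binom pk,\qquad\sum_{|I|=k}\tr\adj H_I=(n-k+1)\binom p{k-1}.$$
Hence some $H_I$ is invertible with
$$\tr H_I^{-1}\leq\frac{(n-k+1)k}{q+1}\leq\frac{n^2}{q+1}.$$
At most $q$ eigenvalues of $H_I^{-1}$ exceed $n^2/(q+1)^2$. The eigenvectors for the others span the required subspace.
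\end{proof}

\begin{theorem}\label{corner}
Let $A\in\MS_n^m$, and let $P\in\GL_n$ have singular values $\sigma_1\geq\dots\geq\sigma_n$. For all integers $0\leq q<s\leq t\leq n$,
$$\sigma_s\sigma_t\,\dist\big(A,Z(s-q,t-q,3q)\big)\leq5\Big(\frac n{q+1}\Big)^3\|\off(P^TAP)\|.$$
\end{theorem}

\begin{proof}
Put $\beta=n/(q+1)\geq1$. Take a singular value decomposition $P=K\Sigma V^*$, and let $F$ and $G$ consist of the first $s$ and the first $t$ rows of $V^*$. For every $c\in\C^n$,
$$|Fc|\leq|Gc|\leq|c|,\qquad\sigma_s|Fc|\leq|Pc|,\qquad\sigma_t|Gc|\leq|Pc|.$$

We first select columns of $P$. Lemma \ref{select}, applied to $F$, gives a set $I$ of size $s-q$ and a subspace $R_1\subseteq\C^I$ of codimension at most $q$ on which $|a|\leq\beta|Fa|$. Since $F$ is injective on $\C^I$, so is $G$. Let $\Pi$ be the orthogonal projection of $\C^t$ onto $(G\C^I)^\perp$, a space of dimension $t-s+q$. If $t>s$, the same lemma applied to $\Pi G$ gives a set $J$ of size $t-s$ and a subspace $R_2\subseteq\C^J$ of codimension at most $q$ on which $|b|\leq\beta|\Pi Gb|$. The sets $I$ and $J$ are disjoint, because $\Pi G$ vanishes on $\C^I$ and is injective on $\C^J$. If $t=s$, take $J=\emptyset$ and $R_2=0$.

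For $c=a+b$ with $a\in R_1$ and $b\in R_2$, we have
$$|b|\leq\beta|\Pi Gc|\leq\beta|Gc|,\qquad|a|\leq\beta|Ga|\leq\beta(|Gc|+|b|)\leq2\beta^2|Gc|.$$
Put $U=PR_1$ and $T=P(R_1+R_2)$, so that $U\subseteq T$. The inequalities above show that $P^{-1}$ has operator norm at most $\beta/\sigma_s$ on $U$, and at most $3\beta^2/\sigma_t$ on $T$.

We now construct the perturbation. Write $O_j=\off(P^TA_jP)$ and $M_j=P^{-T}O_jP^{-1}$. Choose a unitary $W$ whose first $\dim U$ columns span $U$ and whose first $\dim T$ columns span $T$. The leading $\dim U\times\dim T$ corner of $W^TM_jW$ has norm at most $3\beta^3\|O_j\|/(\sigma_s\sigma_t)$. Define $\Delta_j\in\MS_n$ by letting $W^T\Delta_jW$ agree with $W^TM_jW$ on this corner and on its transpose, and vanish elsewhere. Then
$$\|\Delta\|\leq\frac{3\sqrt2\,\beta^3}{\sigma_s\sigma_t}\,\|\off(P^TAP)\|.$$
The matrix $P^T(A_j-\Delta_j)P$ is a diagonal matrix plus $P^T(M_j-\Delta_j)P$. The latter vanishes as a bilinear form on $R_1\times(R_1+R_2)$, so its submatrix with rows $I$ and columns $I\cup J$ has rank at most $q+2q$. Taking for $X$ the columns of $P$ indexed by $I$, followed by those indexed by $J$, shows that $A-\Delta\in Z(s-q,t-q,3q)$.
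\end{proof}

\begin{corollary}\label{closure}
Let $Z$ be the union of the sets $Z(s,n+1-s,0)$ for $1\leq s\leq(n+1)/2$. Then $\dist(A,Z)\leq5n^3\omega(A)$ for every $A\in\MS_n^m$.
\end{corollary}

\begin{proof}
If $|\det P|=1$ then
\begin{equation}\label{eq:product}
\prod_{i=1}^n\sigma_i\sigma_{n+1-i}=1.
\end{equation}
So $\sigma_s\sigma_{n+1-s}\geq1$ for some $s\leq(n+1)/2$. Apply Theorem \ref{corner} with $q=0$.
\end{proof}

The sizes of these corners are those of the Frobenius--K\"onig theorem. Passing from a degeneration to a corner, and then counting dimensions, is also the strategy used for border subrank in \cite{BCDR}.

\subsubsection{Generic matrices and matrices with noise}

For $t=n+1-s$ and $\rho=0$, the bound \eqref{eq:codim} equals
\begin{equation}\label{eq:kappa}
\kappa_s=(m-4)\frac{s(s-1)}2+\big((m-3)s+1\big)d,\qquad d=n+1-2s.
\end{equation}
Both the threshold and the role of parity can be read from this formula, since $d=0$ is possible only for odd $n$.

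\begin{theorem}\label{generic}
Let $A\in\MS_n^m$ be generic. Then $\omega(A)=0$ if and only if
$$m\leq2,\qquad\text{or}\quad m=3\text{ and }n\geq3,\qquad\text{or}\quad m=4\text{ and }n\text{ is odd}.$$
Moreover, if $m\geq5$ and $n\geq7$, the infimum $\omega(A)$ is attained.
\end{theorem}

\begin{proof}
For $m\leq2$ a generic tuple is SDC by Theorem \ref{exact}. The other two listed cases are Theorem \ref{few}. The remaining cases are $(m,n)=(3,2)$, $m=4$ with $n$ even, and $m\geq5$. In each of them every $\kappa_s$ is positive. Thus $\overline Z$ is a proper algebraic subset, and $\omega>0$ outside it by Corollary \ref{closure}.

For the last assertion, take $1\leq s\leq n/2$, $t=n-s$ and $\rho=0$. Now $d=n-2s$, and \eqref{eq:codim} equals
$$s\Big((m-4)\frac{s-1}2-1+(m-3)d\Big).$$
This is positive for $m\geq5$ and $n\geq7$, because $d\geq1$ or $s\geq4$. For generic $A$, Theorem \ref{corner} therefore gives a constant $C_A$ such that $\sigma_i\sigma_{n-i}\leq C_A\|\off(P^TAP)\|$ for all $P$ and $1\leq i<n$. When $|\det P|=1$, the product of these inequalities is
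$$\sigma_n^{-2}\leq\big(C_A\|\off(P^TAP)\|\big)^{n-1}.$$
Hence the cost has compact sublevel sets in $\{P:|\det P|=1\}$.
\end{proof}

We come to the main result. By conditioning on $\|E\|$, it applies in particular to isotropic complex Gaussian noise.

\begin{theorem}\label{main}
There is an absolute constant $\gamma>0$ with the following property. Let $n\geq4$, let $B\in\MS_n^m$ be arbitrary, and let $E$ be uniformly distributed on a sphere centred at $0$ in $\MS_n^m$.
\begin{enumerate}
\item[(i)] If $m\geq5$, then $\omega(B+E)\geq\gamma\|E\|$ with probability at least $1-2^{-mn}$.
\item[(ii)] If $m=4$ and $n$ is even, then $\omega(B+E)\geq\gamma n^{-15}\|E\|$ with probability at least $1-2^{-mn}$.
\item[(iii)] In all other cases, $\omega(B+E)=0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) follows from Theorem \ref{generic}, since a proper complex algebraic subset has real codimension at least two and so meets a sphere in a null set. For the other parts, put $A=B+E$ and $N=\dim\MS_n^m\leq mn^2$. Below, $s$ ranges over $1\leq s\leq(n+1)/2$ and $d=n+1-2s$.

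(i) Put $q=\lfloor s/320\rfloor$ and $Z_s=Z(s-q,n+1-s-q,3q)$, and let $V_s$ be the closure of $Z_s+\C B$. Then $\dist(A,Z_s)\geq\dist(E,V_s)$.

We first estimate the codimension of $V_s$. Since $n-1=2(s-1)+d$, formula \eqref{eq:kappa} gives
$$\kappa_s\geq(m-4)\frac{s(n-1)}4\geq\frac{msn}{40}.$$
Shortening both sides of the corner by $q$ leaves $d$ unchanged and lowers the first term of \eqref{eq:codim} by at most $mq(s+d)\leq mqn$. The rank term costs at most $3mqn$. So $\overline{Z_s}$ has codimension at least
$$\kappa_s-4mqn\geq\frac{msn}{80}.$$
This codimension is also at least $2$. Indeed, if $q\geq1$ then $s\geq320$. If $q=0$ then $\kappa_s\geq3$, because $n\geq4$ implies $d\geq1$ or $s\geq3$. By Lemma \ref{count}, $V_s$ therefore has codimension at least $msn/160$ and degree at most $3^{msn}$.

Define $\eta$ by $160\,\e\eta=12^{-80}$. Applying \eqref{eq:tube} with $\kappa=msn/160$ and $\varepsilon=\eta s/n$ gives
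\begin{equation}\label{eq:bad}
\Pr\Big(\dist(E,V_s)<\frac{\eta s}n\|E\|\Big)\leq2\cdot3^{msn}\,12^{-msn}=2\cdot4^{-msn}.
\end{equation}
These bounds sum to at most $2^{-mn}$. Suppose that none of the events in \eqref{eq:bad} occurs. Let $P$ be any matrix with $|\det P|=1$, and put $f=\|\off(P^TAP)\|/\|E\|$. As $q+1\geq s/320$, Theorem \ref{corner} yields
$$\sigma_s\sigma_{n+1-s}\leq C(n/s)^4f,\qquad C=5\cdot320^3/\eta.$$
Now $\min(i,n+1-i)\geq i(n+1-i)/n$, so \eqref{eq:product} gives
$$1\leq(Cf)^n\prod_{i=1}^n\Big(\frac{n^2}{i(n+1-i)}\Big)^4=(Cf)^n\Big(\frac{n^n}{n!}\Big)^8\leq(C\e^8f)^n.$$
Hence $f\geq1/(C\e^8)$.

(ii) This time take $q=0$ in the definition of $Z_s$ and $V_s$. Here $d\geq1$ and $\kappa_s=(s+1)d$, so $V_s$ has codimension at least $sd$. Put $\varepsilon_s=12^{-2n/d}/(\e N)$. By \eqref{eq:tube}, the probability that $\dist(E,V_s)<\varepsilon_s\|E\|$ is at most $2\cdot3^{4sn}12^{-4sn}$, the same bound as in \eqref{eq:bad}. Outside these events, Theorem \ref{corner} gives
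$$\sigma_s\sigma_{n+1-s}\leq20\,\e\,n^5\,12^{2n/d}f,\qquad1\leq s\leq n/2.$$
The product of the left sides is $1$, and the numbers $1/d$ sum to at most $1+\log n$. Therefore $1\leq20\,\e\,n^5\,12^{4(1+\log n)}f$. The claim follows because $4\log12<10$.
\end{proof}

\begin{remark}
\normalfont
Part (i) is optimal up to the value of $\gamma$. If $B$ is diagonalized by a unitary congruence, that congruence gives $\omega(B+E)\leq\|E\|$. By part (iii), the number five cannot be lowered.
\end{remark}

\subsection{The complexity of any procedure for the approximate problem}

For real symmetric matrices with $A_1=I_n$, the procedure of \cite{BMV} only has to check that the matrices commute. The approximate problem is hard already in this class. We encode a graph by a space of bilinear forms, as is done for isotropic spaces in \cite{BCGQS}, and we pass to a fixed point of a group action, as in \cite{BB}.

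\begin{theorem}\label{hard}
Given $m$, $n$ and positive definite symmetric integer matrices $A_1=I_n,A_2,\ldots,A_m$, it is NP-hard to distinguish the case $\omega_\R(A)=\omega(A)=0$ from the case $\omega_\R(A)\geq\omega(A)>0$. In particular, deciding TWSD is NP-hard, and so is approximating $\omega$ or $\omega_\R$ within any multiplicative factor.
\end{theorem}

\begin{proof}
We reduce from $3$-colourability, which is NP-complete \cite{GJS}. Let $\Gamma$ be a graph with vertices $1,\ldots,k$, where $k\geq2$. Introduce the $n=10k-1$ variables
$$x_{vc},\quad y_{vrc},\quad z_l\qquad(1\leq v\leq k,\ \ 1\leq c\leq3,\ \ r=1,2,\ \ 1\leq l<k)$$
and the following quadratic forms:
\begin{enumerate}
\item[(a)] the squares $x_{vc}^2$ and $z_l^2$;
\item[(b)] for each $v$ and $r$, the four squares $(y_{vr1}\pm y_{vr2}\pm y_{vr3})^2$;
\item[(c)] the products $x_{vc}x_{vc'}$ for $c\neq c'$, the products $x_{vc}x_{v'c}$ for edges $vv'$, and all the products $x_{vc}y_{vrc}$ and $x_{vc}z_l$.
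\end{enumerate}
The sum of the squares of all the variables lies in the span of (a) and (b). Let $A$ consist of $I_n$ and the matrices $H+2I_n$, where $H$ runs over the Hessians of the listed forms. These are positive definite integer matrices with the same span as the Hessians, and they are computable in polynomial time.

Suppose that $v\mapsto c(v)$ is a proper colouring. For each $v$, let $a,b$ be the two colours other than $c(v)$. Take the coordinate vector of $x_{v,c(v)}$ and, for $r=1,2$, the sum and the difference of the coordinate vectors of $y_{vra}$ and $y_{vrb}$. This gives $5k>n/2$ independent real vectors. Every product in (c) has a factor that vanishes on all of them. Every linear form squared in (a) or (b) is non-zero on at most one of them. So $\omega_\R(A)=0$ by Lemma \ref{half}.

Conversely, suppose that $\omega(A)=0$. By Corollary \ref{closure}, $A$ is a limit of tuples in some $Z(s,t,0)$ with $s+t=n+1$. Each such tuple has a flag $U\subseteq T$, of dimensions $s$ and $t$, such that its bilinear forms restricted to $U\times T$ span a space of dimension at most $s$. The flag variety is compact and this rank condition is closed. Hence the flags with this property for $A$ itself form a non-empty projective algebraic set $\mathcal F$.

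Split $\C^n$ into \emph{blocks}: one line for each $x_{vc}$, one line for each $z_l$, and one three-dimensional space for each triple $(y_{vr1},y_{vr2},y_{vr3})$. The torus that scales the blocks independently multiplies each listed form by a scalar, so it preserves $\mathcal F$. A torus acting on a non-empty projective algebraic set has a fixed point \cite[Theorem 10.4]{Borel}. We may therefore assume that $U=\bigoplus U_\beta$ and $T=\bigoplus T_\beta$, where $U_\beta\subseteq T_\beta\subseteq\beta$ for each block $\beta$.

The span of the restricted forms is now a direct sum of contributions from single blocks and from pairs of blocks. A block $\beta$ contributes at least $\dim U_\beta$ dimensions, because the linear forms squared on it span its dual space. The total is at most $s=\sum\dim U_\beta$, so:
\begin{enumerate}
\item[(1)] each block $\beta$ contributes exactly $\dim U_\beta$;
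\item[(2)] the products contribute nothing, which means that if one factor of a product in (c) is non-zero on $U$, the other vanishes on $T$.
\end{enumerate}
Give $\beta$ the weight $\dim U_\beta+\dim T_\beta-\dim\beta$. The weights sum to $s+t-n=1$. A line has weight $1$ if it lies in $U$, weight $-1$ if it does not lie in $T$, and weight $0$ otherwise.

Consider a three-dimensional block $\beta$ belonging to the vertex $v$. Any three of its four linear forms are independent, and the four squares are independent. Suppose that $T_\beta=\beta$ and $U_\beta\neq0$. If $\dim U_\beta$ is $1$ or $2$, then at least $\dim U_\beta+1$ of the linear forms $\ell$ are non-zero on $U_\beta$. Any $\dim U_\beta+1$ of the corresponding forms $\ell|_{U_\beta}\otimes\ell$ are independent. If $\dim U_\beta=3$, the block contributes $4$. Each case contradicts (1). So $\beta$ can have positive weight only when $U_\beta=T_\beta$ is a plane, and its weight is then $1$. At least two of the three coordinates are non-zero on this plane. By (2), two of the lines $x_{vc}$ then have weight $-1$.

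Let $w_v$ be the total weight of the five blocks belonging to $v$. Say that $v$ \emph{has colour $c$} if $x_{vc}$ has weight $1$. In that case its other two lines have weight $-1$ by (2), so $w_v\leq-1+2=1$. If $v$ has no colour, the previous paragraph gives $w_v\leq0$.

If some $z_l$ had weight $1$, every $x_{vc}$ would have weight $-1$, and the total weight would be at most $(k-1)-k$. So no $z_l$ has positive weight. As the total is $1$, some vertex has a colour. By (2), all $k-1$ lines $z_l$ then have weight $-1$, and so $\sum_vw_v=k$. Hence every vertex has a colour. Applying (2) to the products $x_{vc}x_{v'c}$ shows that the colouring is proper.
\end{proof}

\begin{example}[$n=3$, $m=3$]
\normalfont
Let
$$A_1=I_3,\qquad A_2=\diag(1,0,-1),\qquad A_3=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$
Then $\det A(\lambda)=\lambda_1(\lambda_1^2-\lambda_2^2-2\lambda_3^2)$ is not a product of linear forms. By Remark \ref{similarity}, $A$ is not a limit of SDC triples. Nevertheless, $P=\diag(\tau,\tau^{-2},\tau)$ gives $\|\off(P^TAP)\|=2/\tau$ for $\tau>0$, so $\omega(A)=0$.
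\end{example}

\begin{example}[$n=39$]
\normalfont
Apply the construction in Theorem \ref{hard} to the complete graph on four vertices. The resulting tuple has $\omega>0$. Deleting the three matrices that belong to one edge gives a tuple with $\omega_\R=0$. The criterion of Theorem \ref{exact} treats the two tuples alike. Both satisfy the kernel condition and, with $A(\lambda_0)=I_n$, both have diagonalizable $L_j$ that fail to commute.
\end{example}

\section{Discussion}\label{sec:4}

We have determined when the off-diagonal cost with fixed determinant is generically bounded away from zero for complex symmetric matrices. From five matrices on, and for $n\geq4$, it detects isotropic noise with a constant independent of the dimension. Its failure for fewer matrices occurs for generic, hence non-singular, pencils. So it cannot be repaired by taking the common kernel into account.

Our generic results concern complex data. Real tuples are Zariski dense, so in the cases where $\omega$ is generically positive, $\omega_\R$ is positive for almost every real tuple. The differential in Theorem \ref{few} is computed at a real point, so in the cases of that theorem $\omega_\R$ vanishes on a non-empty open set of real tuples. We have not determined how large that set is.

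The constant $\gamma$ given by our proof is very small, and we have not tried to optimize it. We do not know whether the factor $n^{-15}$ can be removed for four matrices of even order, or whether Theorem \ref{hard} remains true for a fixed number of matrices.

\end{document}
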